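# How Accurately (and for How Long) Does the Slow SDE Track Local SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, Local SGD with learning rate $\eta$ and $H$ local steps is modeled by a diffusion called the Slow SDE. Gu et al. (2023) proved a weak error of $\tilde O(\eta^{1/4})$ over $O(\eta^{-2})$ steps when $\eta H$ is a fixed constant. Under the same assumptions, we prove (i) a weak error of $O(\eta+H\eta^2)$, uniformly in $H$, the number of workers and the batch size, (ii) a matching lower bound for the whole range from $H=1$ to $H\asymp\eta^{-2}$, and (iii) an explicit formula for the term of order $H\eta^2$, which disappears when the noise has no component along the manifold. When that component is nondegenerate, the approximation lasts for exponentially many steps, and a corrected Slow SDE lowers the error to $O(\eta+H^2\eta^4)$.

## 1 Introduction

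In Local SGD, $K$ workers train separate copies of a model and replace them by their average every $H$ steps. The method saves communication, and it can also reach a higher test accuracy than parallel SGD (Lin et al., 2020). Gu et al. (2023) explained this through a *Slow SDE* on the manifold of minimizers, extending the limiting diffusion of Z. Li et al. (2022). In this SDE, local steps amplify a drift associated with reducing sharpness. The analysis later motivated the Quadratic Synchronization Rule $H\propto\eta^{-2}$ (Gu et al., 2024).

Within the SDE, a larger $H$ always strengthens this drift. Any limit on the useful size of $H$ must therefore come from the approximation error. This raises two questions: *How large is the error as a function of $\eta$ and $H$? What does Local SGD do that the Slow SDE misses?*

**Our Contributions.**

1. Theorem 3.1 improves the bound $\tilde O(\eta^{1/4})$ of Gu et al. (2023, Theorem 3.2) to $O(\eta)$, for the same test functions. It extends the bound to $O(\eta+H\eta^2)$ for all $H$, with a constant independent of $K$.
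2. Theorem 3.2 shows that both terms are necessary.
3. Theorem 3.3 extends the horizon from $O(\eta^{-2})$ steps to exponentially many when the noise along the manifold is nondegenerate. It also gives a Wasserstein bound.
4. Theorem 4.1 computes the term of order $H\eta^2$. In the nondegenerate case, absorbing it into the SDE improves the error $O(H\eta^2)$ of Gu et al. (2024) to $O(\eta+H^2\eta^4)$.

## 2 When Does the Slow SDE Track Local SGD?

### 2.1 Existing Guarantees

Write $\alpha=\eta H$ and $h=\eta^2H$. These are the lengths of one round on the time scales of gradient flow and of the Slow SDE.

Gu et al. (2023) treat SGD and the case of constant $\alpha$. Gu et al. (2024, Theorem 3.1) treat $h$ that is small but exceeds every positive power of $\eta$. They use $C^4$ test functions and the $\alpha\to\infty$ form of the SDE. We know of no earlier guarantee between these regimes, and of no lower bound.

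| Regime | Earlier error | Error proved here | After our correction |
|---|---|---|---|
| $H=1$, or constant $\alpha$ | $\tilde O(\eta^{1/4})$ | $O(\eta)$, sharp | $O(\eta)$ |
| $H=\eta^{-p}$, $1<p<2$ | none | $O(h)$, sharp | $O(\eta+h^2)$ |
| small constant $h$ | $O(h)$ | $O(h)$, sharp | $O(\eta+h^2)$ |

### 2.2 Key Factors: Learning Rate and Spread of the Workers

The intuition behind the rate is as follows. Across the manifold, the gradient keeps a worker within distance about $\sqrt\eta$. Along the manifold there is no restoring force, so the workers separate by about $\sqrt h$ in one round. Both displacements cancel to first order, and their squares give the error $\eta+h$.

## 3 Theoretical Analysis: Sharp Error Bounds for the Slow SDE

**Notations.** Let $\mathcal L(\theta)=\mathbb E\,\ell(\theta;\xi)$ and $\Sigma(\theta)=\mathrm{Cov}[\nabla\ell(\theta;\xi)]$ for $\theta\in\mathbb R^d$. The local batch size is $B_{\rm loc}$, and $B=KB_{\rm loc}$. We write $\partial^2F[M]=\sum_{ij}M_{ij}\partial_i\partial_jF$, and $\|g\|_j$ for the supremum of the derivatives of $g$ of orders $0,\dots,j$.

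**Local SGD.** In round $s$, each worker starts from $\bar\theta^{(s)}$ and performs $H$ updates
$$\theta\leftarrow\theta-\frac{\eta}{B_{\rm loc}}\sum_{i=1}^{B_{\rm loc}}\nabla\ell(\theta;\xi_i)$$
with fresh independent samples. The average of the $K$ results is $\bar\theta^{(s+1)}$.

### 3.1 The Slow SDE near the Minimizer Manifold

The next two assumptions restate Assumptions 3.1–3.3 of Gu et al. (2023).

**Assumption 3.1.** Both $\mathcal L$ and $\Sigma^{1/2}$ are $C^\infty$, and $\nabla\ell(\theta;\xi)$ is uniformly bounded.

**Assumption 3.2.** $\Gamma$ is a compact $C^\infty$ submanifold of $\mathbb R^d$. It is the set of minimizers of $\mathcal L$ in some open neighborhood of $\Gamma$. On $\Gamma$, the rank of $\nabla^2\mathcal L$ equals the codimension of $\Gamma$.

Let $\varphi_\tau$ be the flow of $-\nabla\mathcal L$, and let $\mathcal U$ be the set of points whose trajectories converge to a point of $\Gamma$. Put $\Phi=\lim_{\tau\to\infty}\varphi_\tau$ on $\mathcal U$, and give $\Phi$ a fixed value $\theta_{\rm null}$ elsewhere. On $\Gamma$, the matrix $P=\partial\Phi$ is the orthogonal projection onto the tangent space. Define on $\Gamma$
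$$\Sigma_\parallel=P\Sigma P,\qquad \Sigma_\tau=e^{-\tau\nabla^2\mathcal L}\,\Sigma\,e^{-\tau\nabla^2\mathcal L},\qquad \Psi=\frac1\alpha\int_0^\alpha(\Sigma-\Sigma_\tau)\,d\tau .$$
In an eigenbasis of the Hessian, $\Psi_{ij}=\psi(\alpha(\lambda_i+\lambda_j))\Sigma_{ij}$, where $\psi(x)=(e^{-x}-1+x)/x$ and $\psi(0)=0$.

**Definition 3.1 (Slow SDE; Gu et al., 2023).** The process $\zeta$ starts at $\Phi(\bar\theta^{(0)})$ and solves
$$d\zeta=\frac1{\sqrt B}\,\partial\Phi(\zeta)\Sigma^{1/2}(\zeta)\,dW_t+\frac1{2B}\,\partial^2\Phi(\zeta)\big[\Sigma(\zeta)+(K-1)\Psi(\zeta)\big]\,dt. \tag{1}$$

In their proof of weak approximation, Gu et al. show that (1) is equivalent to the SDE in their main text, that $\Gamma$ has no boundary, and that (1) has a unique solution, which stays on $\Gamma$. We denote its generator by $\mathcal A$ and its semigroup by $\mathcal P_t$.

### 3.2 Approximation Theorems

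Set
$$\kappa=\max_\Gamma\frac{\operatorname{tr}\Sigma_\parallel}{B_{\rm loc}},\qquad \rho=\eta+\kappa H\eta^2 .$$

**Theorem 3.1 (Upper bound).** Under Assumptions 3.1 and 3.2, fix $T>0$ and a compact set $Q_0\subset\mathcal U$. There are $C,c>0$, independent of $\eta\in(0,1]$, $H$, $K$ and $B_{\rm loc}$, such that for all $\bar\theta^{(0)}\in Q_0$, $g\in C^3$ and $sh\le T$,
$$\big|\mathbb E g(\Phi(\bar\theta^{(s)}))-\mathbb E g(\zeta(sh))\big|\le C\|g\|_3\,\rho, \tag{2}$$
$$\big|\mathbb E g(\bar\theta^{(s)})-\mathbb E g(\zeta(sh))\big|\le C\|g\|_3\,(\rho+e^{-c\alpha s}). \tag{3}$$

Since $\Phi$ has compact range, (2) applies to every $C^3$ function after a cutoff. Bound (3) shows that the projection can be dropped after the initial descent.

**Theorem 3.2 (Lower bound).** Fix $K\ge2$ and $B_{\rm loc}=1$. There are a problem on $\mathbb R^2$ satisfying Assumptions 3.1 and 3.2, an initial point on $\Gamma$, a function $g\in C_c^\infty$ and constants $T,c>0$ with the following property. For all $\eta,H$ with $h\le T$, and for $s=\lfloor T/h\rfloor$,
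$$\mathbb E g(\Phi(\bar\theta^{(s)}))-\mathbb E g(\zeta(sh))\ge c\,(\eta+H\eta^2).$$

Thus the error tends to zero for all problems exactly when $H=o(\eta^{-2})$, within the range $h\le T$.

**Remark 3.1.** With label noise, $\Sigma=\nabla^2\mathcal L$ on $\Gamma$ (Gu et al., 2023), so $\kappa=0$. The error is then $O(\eta)$ for every $H$, even if the workers communicate only once.

Longer horizons need a mixing condition.

**Assumption 3.3.** $\Gamma$ is connected, and $\Sigma_\parallel$ is positive definite on each tangent space.

**Theorem 3.3 (Exponentially long horizon).** Under Assumptions 3.1–3.3, fix $K$, $B_{\rm loc}$ and $\bar\theta^{(0)}\in\mathcal U$. There are $C,c>0$ such that, for $h\le1$, bound (2) holds whenever $sh\le e^{c/\rho}$. If also $sh\ge1$ and $\rho\le1/2$, then
$$\mathcal W_1\big(\mathrm{Law}\,\Phi(\bar\theta^{(s)}),\ \mathrm{Law}\,\zeta(sh)\big)\le C\rho\log(1/\rho).$$

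**Technical Contribution.** The exponent $1/4$ in Gu et al. (2023) comes from freezing the coefficients over groups of rounds and balancing two errors in the group length. We instead follow, at every step, the *predicted projection*
$$Y=\Phi\Big(\frac1K\sum_{k=1}^K\varphi_\tau(\theta_k)\Big),\qquad \tau=\eta\times(\text{steps left in the round}).$$
It is unchanged both when the workers follow gradient flow and when they synchronize. Its derivatives are bounded uniformly in the length of the round. A one-step Taylor expansion of $Y$ therefore recovers (1) for all $H$ at once, with an explicit residual.

## 4 The Effect of Long Rounds: A Corrected Slow SDE

A worker that never communicates has the Slow SDE with drift and covariance
$$\beta=\frac{\partial^2\Phi[\Sigma]}{2B_{\rm loc}},\qquad A=\frac{\Sigma_\parallel}{B_{\rm loc}}.$$
Extend each function $w$ on $\Gamma$ to a neighborhood as $w\circ\Phi$. Put $\mathcal Dw=\frac12\partial^2w[A]$ and $\nu=\frac12\partial^2\Phi[A]$, and define
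$$\mathcal Bf=\nabla f\cdot\mathcal D\beta+\frac1{2K}\partial^2f[\mathcal DA]+\partial^2f[\nu,\beta]+\frac1{2K}\partial^3f[\nu,A],\qquad \gamma=\Big(1-\frac1K\Big)\frac h2. \tag{4}$$
Differentiating $\Phi\circ\Phi=\Phi$ twice gives $P\nu=0$. By the chain rule for $f=f\circ\Phi$, the last term of $\mathcal Bf$ thus involves only two derivatives along $\Gamma$. So $\mathcal B$ is a second-order operator on $\Gamma$.

**Definition 4.1 (Corrected Slow SDE).** Under Assumption 3.3, $\mathcal A+\gamma\mathcal B$ is elliptic for small $h$. Let $\zeta^*$ be the diffusion on $\Gamma$ with this generator, started at $\Phi(\bar\theta^{(0)})$.

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, fix $K$, $B_{\rm loc}$, $T$ and $\bar\theta^{(0)}\in\mathcal U$, and let $t=sh$. The following hold with constants independent of $\eta$, $H$ and $g\in C^6$.

(a) For $t\le T$,
$$\mathbb E g(\Phi(\bar\theta^{(s)}))-\mathbb E g(\zeta(t))=\gamma\int_0^t\mathbb E\big[\mathcal B\mathcal P_{t-r}g(\zeta(r))\big]dr+O\big(\|g\|_6(\eta+h^2)\big).$$

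(b) If Assumption 3.3 holds and $h$ is small enough, then for $t\le e^{c/\rho}$,
$$\big|\mathbb E g(\Phi(\bar\theta^{(s)}))-\mathbb E g(\zeta^*(t))\big|\le C\|g\|_6(\eta+h^2).$$

The corrected SDE keeps the accuracy $O(\eta)$ up to $H\asymp\eta^{-3/2}$.

**Interpretation.** Where $\Gamma$ is flat, $\nu=0$, and the correction adds $\gamma\mathcal D\beta$ to the drift and $\gamma\mathcal DA/K$ to the covariance. To first order, these are the changes caused by convolving $\beta$ and $A/K$ with a Gaussian of covariance $\gamma A$. This covariance is the average spread of the workers during a round. Long rounds therefore blur the regularizing drift along the manifold. The terms containing $\nu$ appear because an average of points on a curved manifold lies off the manifold.

## 5 Conclusions

The worst-case weak error of the Slow SDE for Local SGD has exact order $\eta+H\eta^2$. The second term comes from the spread of the workers along the manifold and can be corrected explicitly. Our constants depend on the loss landscape, and those of Theorems 3.3 and 4.1 also depend on $K$ and $B_{\rm loc}$. We do not claim that the remainder $h^2$ or the logarithm in the Wasserstein bound is optimal. The results concern the training dynamics and do not by themselves compare test accuracies.

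## Appendix A. Additional Related Works

**Slow SDEs.** Removing a fast drift by applying $\Phi$ is due to Katzenberger (1991). His approach gives convergence without a rate for SGD (Z. Li et al., 2022), momentum (Wang et al., 2023) and Adam (Zhang et al., 2026). X. Li et al. (2025) obtain a rate for Adam by the grouping method of Gu et al. (2023).

**Weak error analysis.** Telescoping along the backward equation and extracting the leading error follows Talay and Tubaro (1990); see Q. Li et al. (2019) for weak approximation of SGD. Feng et al. (2019) use decay of the derivatives of the backward solution to obtain long-time bounds for SGD under strong convexity. Mangold et al. (2024) expand the bias of Local SGD around a unique minimizer.

**Origins of the tools.** Tracking the average between synchronizations is standard (Stich, 2019). Transporting a perturbation by the unperturbed flow is the idea behind the Alekseev–Gröbner formula (Alekseev, 1961). The predicted projection combines these two ideas with Katzenberger's. Smoothness of $\Phi$ goes back to Falconer (1983); we include a proof because we need bounds uniform in $\tau$.

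## Appendix B. Proof Outline of Main Theorems

Section C.1 bounds the derivatives of the gradient flow. Section C.2 shows that, after the initial descent, the workers have mean squared distance $O(\rho)$ from a common point of $\Gamma$. Section C.3 computes one step of the predicted projection and isolates a residual. Section C.4 shows that this residual has mean $O(\rho)$, although its typical size can be $\sqrt\eta$. Section C.5 sums the errors and proves Theorems 3.1 and 3.3. Appendix D computes the mean of the residual, and Appendix E proves the lower bound.

## Appendix C. Proof Details of Main Theorems

### C.1 Additional Notations and Preliminary Lemmas

Constants $C,c>0$ may change from line to line and have the dependence allowed in the theorem being proved. We may assume that $s\ge1$, $h\le T$ and $\rho$ is below a small constant, since the claims are otherwise trivial. For the long-horizon statements, take $T=1$ in Section C.2.

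Let $\theta_{k,n}$ be the position of worker $k$ after $n$ steps in total, including the averaging if $H$ divides $n$. Write $\Theta_n$ for the tuple of positions, $\bar\theta_n$ for their mean, and $\mathbb E_n$ for conditional expectation given the first $n$ steps. The gradient noises $z_{k,n}$ are bounded. Conditionally, they are independent and centered, with covariances $\Sigma(\theta_{k,n})/B_{\rm loc}$. Put $\langle w\rangle=\frac1K\sum_kw(\theta_k)$ and $D(x)=\operatorname{dist}(x,\Gamma)$.

**Lemma C.1.** The set $\mathcal U$ is open and $\Phi$ is smooth on it. On each compact $Q\subset\mathcal U$, for all $i,j\ge0$ and $\tau\ge0$,
$$|\varphi_\tau-\Phi|\le Ce^{-c\tau}D,\qquad |\partial_\tau^i\partial^j(\varphi_\tau-\Phi)|\le C_{ij}e^{-c\tau}.$$

*Proof.* Let $\mathcal L^*$ be the value of $\mathcal L$ on $\Gamma$. By Assumption 3.2, $\mathcal L-\mathcal L^*\asymp|\nabla\mathcal L|^2\asymp D^2$ near $\Gamma$. Hence $\Gamma$ has a compact forward-invariant neighborhood $\mathcal N$ on which $|\nabla\mathcal L(\varphi_\tau x)|\le Ce^{-c\tau}D(x)$. It follows that $\mathcal U$ is open and that $Q$ enters $\mathcal N$ in bounded time. Integrating in $\tau$ gives the first bound.

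Since $\nabla^2\mathcal L\succeq0$ on $\Gamma$, we get $\nabla^2\mathcal L(\varphi_\tau x)\succeq-Ce^{-c\tau}I$. The linearized flow therefore has a bounded propagator. Each $\partial^j\varphi_\tau$ solves the linearized equation with a source that is polynomial in the lower derivatives. By induction it grows at most polynomially in $\tau$.

Apply these facts on a compact neighborhood $Q'\subset\mathcal U$ of $Q$, together with the interpolation inequality $\|f\|_{C^j(Q)}^2\le C\|f\|_{C^0(Q')}\|f\|_{C^{2j}(Q')}$. They show that $w\circ\varphi_\tau$ decays exponentially in every $C^j(Q)$ whenever $w$ is smooth and vanishes on $\Gamma$. For $i\ge1$, the map $\partial_\tau^i\varphi_\tau$ has this form. Integrating the case $i=1$ gives the case $i=0$. ∎

On $\Gamma$ we have $\partial\varphi_\tau=e^{-\tau\nabla^2\mathcal L}$. On $\mathcal U$, the flow property gives
$$\Phi\circ\varphi_\tau=\Phi,\qquad \partial_\tau\varphi_\tau+\partial\varphi_\tau\nabla\mathcal L=0,\qquad \partial\Phi\,\nabla\mathcal L=0. \tag{5}$$

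**Working zones.** Choose a smooth $w_0\ge0$ that equals $D^2$ near $\Gamma$ and is bounded away from zero outside each neighborhood of $\Gamma$. Set $V=\int_0^\infty w_0\circ\varphi_\tau\,d\tau$. By the preceding proof, $V$ is smooth on $\mathcal U$. On compact subsets of $\mathcal U$,
$$\nabla V\cdot\nabla\mathcal L=w_0,\qquad V\asymp w_0\asymp D^2,\qquad |\nabla V|\le CD. \tag{6}$$
The lower bound on $V$ holds because $D(\varphi_\tau x)\ge D(x)/2$ for small $\tau$.

Each sublevel set of $V$ enters $\mathcal N$ by some fixed time $\tau_0$. It is thus a closed subset of $\varphi_{-\tau_0}(\mathcal N)$, and so is compact. Define the compact forward-invariant sets
$$Q_i=\{V\le\max\nolimits_{Q_0}V+i\},\qquad i=1,2,3.$$
Choose $\chi\in C_c^\infty(\mathcal U;[0,1])$ equal to $1$ near $Q_3$. With $\varphi_\infty=\Phi$, put
$$\tilde\Phi=\chi\Phi,\qquad \tilde\varphi_\tau=\mathrm{id}+\chi(\varphi_\tau-\mathrm{id}),\quad \tau\in[0,\infty].$$
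All derivatives of positive order of these maps are bounded on $\mathbb R^d$, uniformly in $\tau$. A function $w$ on $\Gamma$ is identified with its extension $\chi\cdot(w\circ\Phi)$, and $\|w\|_j$ refers to this extension.

### C.2 Iterates Staying Close to the Manifold

Call a random variable $\Xi\ge0$ *small* if $\Xi\le\Xi'+\Xi''$, where $\Xi'$ has sub-Gaussian norm $\|\Xi'\|_{\psi_2}\le C\sqrt\rho$ and $\|\Xi''\|_{L^2}\le Ce^{-c/\eta}$. Averages of small variables are small with the same constants, which lets us avoid a union bound over the workers. A small variable satisfies $\mathbb E\Xi^2\le C\rho$, and $\mathbb P(\Xi>r)\le Ce^{-c/\rho}$ for each fixed $r>0$.

For a constant $\alpha_0\ge1$ chosen below, a *block* consists of $\lceil\alpha_0/\alpha\rceil$ rounds. Let $J$ be its number of steps.

**Lemma C.2.** Suppose a block starts from $x\in Q_1$. There are deterministic points $y_j\in\Gamma$ and small variables $\Xi_{k,j}$ such that
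$$|\theta_{k,j}-y_j|\le C_0e^{-c_0\eta j}D(x)+\Xi_{k,j},\qquad 0\le j\le J,$$
where $C_0,c_0$ do not depend on $\alpha_0$. Moreover, $\mathbb P(\theta_{k,j}\notin Q_2)\le Ce^{-c/\eta}$ for $j<J$.

*Proof.* **Case 1: $\alpha<\alpha_0$.** Here $\eta J\le2\alpha_0$, so all workers remain in a fixed ball, on which $\nabla\mathcal L$ is Lipschitz. The displacement $\theta_{k,j}-x$ is the sum of the averaged updates of the completed rounds and the updates of worker $k$ in the current round. Its noise part is a sum of $j$ martingale differences of size $O(\eta)$. By Azuma's inequality, this part has $\psi_2$ norm $O(\sqrt\eta)$.

Thus $e_j=\max_k\|\theta_{k,j}-\varphi_{\eta j}(x)\|_{\psi_2}$ satisfies $e_j\le C\sqrt\eta+C\eta\sum_{i<j}e_i$. Grönwall's inequality gives $e_j\le C\sqrt\eta$. Both claims follow with $y_j=\Phi(x)$, by Lemma C.1 and because $\varphi_{\eta j}(x)\in Q_1$.

**Case 2: $\alpha\ge\alpha_0$.** The block is one round. It suffices to treat one worker $\theta_j$, $j\le H$, before averaging, since averaging preserves the asserted bound. Let $j_*$ be its exit time from $Q_2$, and let $V_j=V(\theta_j)$.

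*Distance to $\Gamma$.* For $j<j_*$, the next step stays in $Q_3$, and
$$V_{j+1}\le V_j-\eta w_0(\theta_j)-\eta\nabla V(\theta_j)\cdot z_j+C\eta^2 .$$
By (6) and Hoeffding's lemma, a small enough constant $\lambda>0$ satisfies
$$\mathbb E_je^{\lambda V_{j+1}/\eta}\le\exp\big((1-c\eta)\lambda V_j/\eta+C\eta\big). \tag{7}$$
Let $I_j=\mathbb E[e^{\lambda V_j/\eta};\,j\le j_*]$. Jensen's inequality gives $I_{j+1}\le e^{C\eta}I_j^{1-c\eta}$, and hence
$$I_j\le C\exp\big(\lambda e^{-c\eta j}V(x)/\eta\big).$$
Since $V_{j_*}>V(x)+1$, we get $\mathbb P(j_*\le H)\le CHe^{-\lambda/\eta}$. We also get that $(V_j-e^{-c\eta j}V(x))_+^{1/2}\mathbf 1_{j\le j_*}$ has $\psi_2$ norm $O(\sqrt\eta)$.

By (7), the process $\exp(\lambda V_j/\eta+c\lambda\sum_{i<j}V_i-C\eta j)$, stopped at $j_*$, is a supermartingale. As $\eta H\le T/\eta$, Markov's inequality shows that for a large constant $C'$ the event
$$G=\Big\{j_*>H,\ \sum_{i<H}D(\theta_i)^2\le C'/\eta\Big\}$$
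has probability at least $1-Ce^{-c/\eta}$.

*Motion along $\Gamma$.* Let $Z_j=\Phi(\theta_j)$. By (5) and the smoothness of $\partial\Phi\,\Sigma^{1/2}$, for $j<j_*$ the increment of $Z_j$ has

- size $O(\eta)$,
- conditional mean $\eta^2\beta(Z_j)+O(\eta^2D(\theta_j)+\eta^3)$,
- conditional variance at most $C\eta^2(\kappa+D(\theta_j)^2+\eta^2)$.

On $G$, the variances sum to $O(\rho)$. By Cauchy–Schwarz, the errors in the means sum to $O(\sqrt\eta)$.

Define $y_0'=\Phi(x)$ and $y'_{j+1}=y'_j+\eta^2\beta(y'_j)$. Let $\mathcal M$ be the martingale part of the stopped process $Z$. By Grönwall's inequality and boundedness, on $G$ we have
$$|Z_j-y_j'|\le C\min\big(1,\ \sqrt\eta+\max\nolimits_{i\le H}|\mathcal M_i|\big).$$
Freedman's (1975) inequality states that a scalar martingale with increments at most $b$ rises by $r$, while its predictable variation is at most $v$, with probability at most $e^{-r^2/(2v+2br)}$. Apply it to each coordinate with $b=C\eta$, $v=C\rho$ and $r\le1$. It shows that $|Z_j-y_j'|\mathbf 1_G$ has $\psi_2$ norm $O(\sqrt\rho)$.

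Let $y_j$ be a point of $\Gamma$ nearest to $y'_j$. On $G$ we have $|\theta_j-y_j|\le C\sqrt{V_j}+2|Z_j-y'_j|$. Off $G$, bounded gradients give $|\theta_j-y_j|\le C/\eta$, and this part goes into $\Xi''$. ∎

**A well-behaved sequence.** Fix $r_0>0$ with $\{D\le r_0\}\subset Q_1$. Choose $\alpha_0$ so large that, for $\tau\ge\alpha_0$,
$$C_0e^{-c_0\tau}\le e^{-c_0\tau/2}\le\tfrac12,\qquad C_0e^{-c_0\tau}\max\nolimits_{Q_1}D\le r_0/2 .$$
By Lemma C.2, a block that starts in $Q_1$ ends outside $Q_1$ with probability at most $Ce^{-c/\rho}$. When this happens, we *reset* all workers to a fixed point of $\Gamma$. Gu et al. (2023) use a similar device.

From now on, $\Theta_n$ denotes the process with resets, while $\bar\theta^{(s)}$ still denotes Local SGD. Since $J\eta^2\ge\max(\eta,h)\ge c\rho$, the two agree for $t/\eta^2$ steps except with probability $Cte^{-c/\rho}$.

Define
$$S_n=\min_{y\in\Gamma}\frac1K\sum_k|\theta_{k,n}-y|^2,\qquad o_n=\frac1K\sum_k\mathbf 1\{\theta_{k,n}\notin Q_2\},\qquad \varepsilon_n=\rho+e^{-c\eta n}.$$
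At consecutive block starts $x_i$, Lemma C.2 gives
$$\|D(x_{i+1})\|_{L^2}\le e^{-c_0\eta J/2}\|D(x_i)\|_{L^2}+C\sqrt\rho .$$
Iterating this, and applying the lemma inside a block, we obtain for **all** $n\ge0$
$$\mathbb ES_n\le C\varepsilon_n,\qquad \mathbb Eo_n\le Ce^{-c/\eta}. \tag{8}$$

### C.3 Computing the Moments for One Step

For $n=sH+j$ with $0\le j<H$, let $\tau_n=\eta(H-j)$. Define
$$F_\tau(\Theta)=\tilde\Phi(\langle\tilde\varphi_\tau\rangle),\qquad Y_n=F_{\tau_n}(\Theta_n).$$
At a synchronization with $\bar\theta_n\in Q_2$, (5) gives $Y_n=\Phi(\bar\theta_n)$.

Let $Y_n+\delta_n$ be the value of $F_{\tau_n-\eta}$ after the next gradient step and before any averaging. Since $\tilde\varphi_0=\mathrm{id}$, we have $Y_{n+1}=Y_n+\delta_n$ unless the step ends with a reset or with a synchronization outside $Q_2$. Call such steps *exceptional*. Their expected number is at most $Ce^{-c/\rho}$ among any $\lceil1/\eta\rceil$ consecutive steps, and at most $Cte^{-c/\rho}$ among the first $t/\eta^2$ steps.

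Introduce
$$p_\tau=\tfrac12\partial_\tau^2\tilde\varphi_\tau+\partial_\tau\partial\tilde\varphi_\tau\nabla\mathcal L+\tfrac12\partial^2\tilde\varphi_\tau\Big[\nabla\mathcal L\nabla\mathcal L^\top+\frac{\Sigma}{B_{\rm loc}}\Big],\qquad q_\tau=\frac{\chi\,\partial\tilde\varphi_\tau\,\Sigma\,\partial\tilde\varphi_\tau^\top}{B_{\rm loc}}.$$
These functions are uniformly bounded in every $C^j$, and they converge exponentially in $C^j$ as $\tau\to\infty$. With $m=\langle\tilde\varphi_\tau\rangle$, put
$$b_\tau(\Theta)=\partial\tilde\Phi(m)\langle p_\tau\rangle+\frac1{2K}\partial^2\tilde\Phi(m)[\langle q_\tau\rangle],\qquad a_\tau(\Theta)=\frac1K\partial\tilde\Phi(m)\langle q_\tau\rangle\partial\tilde\Phi(m)^\top .$$

**Lemma C.3.** We have $|\delta_n|\le C\eta$, and
$$\mathbb E_n\delta_n=\eta^2b_{\tau_n}(\Theta_n)+O(\eta^3+\eta o_n),\qquad \mathbb E_n\delta_n\delta_n^\top=\eta^2a_{\tau_n}(\Theta_n)+O(\eta^3+\eta o_n).$$

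*Proof.* Expand $\tilde\varphi_{\tau-\eta}(\theta-\eta\nabla\mathcal L-\eta z)$ around $(\tau,\theta)$. The first-order term is
$$-\eta\,\partial\tilde\varphi_\tau z-\eta(\partial_\tau\tilde\varphi_\tau+\partial\tilde\varphi_\tau\nabla\mathcal L).$$
The bracket is bounded, and it vanishes on $Q_2$ by (5). The second-order term has conditional mean $\eta^2p_\tau(\theta)$, and the remainder is $O(\eta^3)$.

Average over the workers and use the independence of their noises. The increment of $m$ is $O(\eta)$. Up to $O(\eta^3+\eta o_n)$, it has mean $\eta^2\langle p_\tau\rangle$ and second moment $\eta^2\langle q_\tau\rangle/K$. A second-order expansion of $\tilde\Phi$ finishes the proof. ∎

For a function $f$ on $\Gamma$, define
$$G_\tau f=\nabla f(F_\tau)\cdot b_\tau+\tfrac12\partial^2f(F_\tau)[a_\tau],\qquad \mathcal A_\tau f(y)=G_\tau f(y,\dots,y)\quad(y\in\Gamma).$$
The *residual* is $R_\tau f=G_\tau f-(\mathcal A_\tau f)\circ F_\tau$. Lemma C.3 and (8) give
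$$\mathbb E[f(Y_n+\delta_n)-f(Y_n)]=\eta^2\,\mathbb E\big[\mathcal A_{\tau_n}f(Y_n)+R_{\tau_n}f(\Theta_n)\big]+O(\eta^3\|f\|_3). \tag{9}$$

**Lemma C.4.** The operator $\mathcal A_\tau$ has covariance $\Sigma_\parallel/B$ and drift $\frac1{2B}\partial^2\Phi[\Sigma+(K-1)(\Sigma-\Sigma_\tau)]$. In particular, $\mathcal A=\frac1\alpha\int_0^\alpha\mathcal A_\tau\,d\tau$.

*Proof.* On $\Gamma$ we have $q_\tau=\Sigma_\tau/B_{\rm loc}$, $P\Sigma_\tau P=\Sigma_\parallel$ and $p_\tau=\partial^2\varphi_\tau[\Sigma]/(2B_{\rm loc})$. Differentiating $\Phi\circ\varphi_\tau=\Phi$ twice gives $P\,\partial^2\varphi_\tau[\Sigma]=\partial^2\Phi[\Sigma-\Sigma_\tau]$. Substitute these identities into $a_\tau$ and $b_\tau$. ∎

### C.4 Bounding the Residual

Let $X_n=\chi(\bar\theta_n)(\bar\theta_n-\Phi(\bar\theta_n))$. This vector is bounded, and $|X_n|^2\le CS_n$.

Suppose first that $S_n$ is below a small constant. Expanding around $\bar\theta_n$ gives $\langle\tilde\varphi_\tau\rangle=\varphi_\tau(\bar\theta_n)+O(S_n)$, since the linear terms sum to zero. Hence $Y_n\in\Gamma$ and $Y_n=\Phi(\bar\theta_n)+O(S_n)$. It follows that $\langle|\theta-Y_n|^2\rangle\le CS_n$ and $\bar\theta_n-Y_n=X_n+O(S_n)$. Taylor expansion at $Y_n$ now gives, for smooth $w$ of at most linear growth,
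$$\langle w\rangle=w(Y_n)+\partial w(Y_n)X_n+O(S_n),\qquad P(Y_n)X_n=O(S_n). \tag{10}$$
The second identity comes from expanding $\Phi(\bar\theta_n)$. When $S_n$ exceeds the small constant, any identity between bounded quantities holds trivially with error $O(S_n)$. We use this below without further comment.

**Lemma C.5.** Every $C^1$ vector field $w$ satisfies $|\mathbb E[w(Y_n)\cdot X_n]|\le C\|w\|_1\varepsilon_n$.

*Proof.* On $\Gamma$, the matrix $\nabla^2\mathcal L+P$ is positive definite. Let
$$\Lambda=\chi\cdot(\nabla^2\mathcal L+P)\circ\Phi+(1-\chi)I .$$
Then $\Lambda$ is smooth and symmetric, and $cI\preceq\Lambda\preceq CI$.

Averaging does not change $\bar\theta_n$. So, apart from resets, its increment is $-\eta\langle\nabla\mathcal L\rangle$ plus a martingale difference of size $O(\eta)$. By (10) and $(I-P)\nabla^2\mathcal L=\nabla^2\mathcal L$, apart from resets,
$$X_{n+1}=(I-\eta\Lambda(Y_n))X_n+(\text{martingale difference})+O(\eta S_n+\eta^2). \tag{11}$$

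Let $j\le\lceil1/\eta\rceil$. Lemma C.3, (8) and the bound on exceptional steps give $\mathbb E|Y_{n+j}-Y_n|^2\le C\rho$. By Cauchy–Schwarz,
$$\mathbb E\big[|Y_{n+j}-Y_n|\,|X_{n+j}|\big]\le C\varepsilon_n. \tag{12}$$
Iterate (11) for $j$ steps, using (12) to replace each $\Lambda(Y_{n+i})$ by $\Lambda(Y_n)$. Resets contribute $O(e^{-c/\rho})$, so
$$\mathbb E\big|\mathbb E_nX_{n+j}-(I-\eta\Lambda(Y_n))^jX_n\big|\le C\varepsilon_n .$$
Put $w_j=(I-\eta\Lambda)^jw$. Using (12) once more,
$$\big|\mathbb E[w(Y_{n+j})\cdot X_{n+j}]-\mathbb E[w_j(Y_n)\cdot X_n]\big|\le C\|w\|_1\varepsilon_n .$$

For every $i\ge0$, the product rule gives $\|w_i\|_1\le C(1+\eta i)e^{-c\eta i}\|w\|_1$. Apply the last display repeatedly, going back to time $0$ in windows of $\lceil1/\eta\rceil$ steps and one shorter window. The errors have geometrically decreasing weights, and the final term is $O(e^{-c\eta n}\|w\|_1)$. After decreasing the constant $c$ in $\varepsilon_n$, their sum is at most $C\|w\|_1\varepsilon_n$. ∎

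The coefficients $a_\tau$ and $b_\tau$ are smooth functions of the three averages $\langle\tilde\varphi_\tau\rangle$, $\langle p_\tau\rangle$ and $\langle q_\tau\rangle$, with bounds independent of $K$ and $\tau$. By (10),
$$R_{\tau_n}f(\Theta_n)=w(Y_n)\cdot X_n+O(\|f\|_2S_n).$$
Here $w$ is linear in $\nabla f$ and $\nabla^2f$, with smooth bounded coefficients, so $\|w\|_1\le C\|f\|_3$. Lemma C.5 and (8) give
$$|\mathbb ER_{\tau_n}f(\Theta_n)|\le C\|f\|_3\,\varepsilon_n. \tag{13}$$

### C.5 Proof of Weak Approximation

Let $\mathcal A'$ be either $\mathcal A$ or the generator in Definition 4.1, and let $\mathcal P'_r$ be its semigroup. Fix $t=sh$ and $N=sH$, and put $u_n=\mathcal P'_{t-n\eta^2}g$. For $r\le t$, suppose that
$$\|\mathcal P'_rg\|_3\le\omega(r),\qquad \|\mathcal P'_rg\|_1+\|g\|_0\le\omega_1,$$
where $\omega$ is nonincreasing.

**Lemma C.6.** We have
$$\begin{aligned}\mathbb Eg(\Phi(\bar\theta^{(s)}))-\mathcal P'_tg(Y_0)={}&\eta^2\sum_{n<N}\mathbb E\big[R_{\tau_n}u_{n+1}(\Theta_n)+(\mathcal A-\mathcal A')u_{n+1}(Y_n)\big]\\&+O\Big(\eta^3\sum_{n<N}\omega(n\eta^2)+\omega_1\big(\eta+te^{-c/\rho}\big)\Big).\end{aligned}$$

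*Proof.* The function $\mathcal A'u_{n+1}$ is Lipschitz, and in time $\eta^2$ the diffusion moves by $O(\eta)$ in mean. Dynkin's formula therefore gives
$$u_n=u_{n+1}+\eta^2\mathcal A'u_{n+1}+O(\eta^3\|u_{n+1}\|_3).$$
Combine this with (9) and sum $\mathbb E[u_{n+1}(Y_{n+1})-u_n(Y_n)]$ over $n<N$. The exceptional steps, and the replacement of $Y_N$ by $\Phi(\bar\theta^{(s)})$, cost $O(\omega_1(\eta+te^{-c/\rho}))$. It remains to bound
$$\eta^2\sum_{n<N}\mathbb E\big[(\mathcal A_{\tau_n}-\mathcal A)u_{n+1}(Y_n)\big].$$

By Lemma C.4, replacing $\mathcal A$ by $\frac1H\sum_{j=1}^H\mathcal A_{j\eta}$ changes the drift by $O(\eta)$, which is within the stated error. Put
$$\mathcal E_n=\mathcal A_{\tau_n}-\frac1H\sum_{j=1}^H\mathcal A_{j\eta}.$$
These operators are of **first order**, and they sum to zero over each round. The drift of $\mathcal A_\tau$ converges exponentially as $\tau\to\infty$. Hence the $C^2$ norms $d_n$ of the coefficients of $\mathcal E_n$ sum to at most $C/\eta$ over a round.

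Consider a round that starts at step $n_0$ and is followed by $i\ge1$ further rounds. For $n$ in this round, the backward equation gives $\|u_{n+1}-u_{n_0}\|_1\le Ch\,\omega(ih)$. Lemma C.3 gives $|\mathbb Ef(Y_n)-\mathbb Ef(Y_{n_0})|\le Ch\|f\|_2$. Therefore
$$\mathbb E[\mathcal E_nu_{n+1}(Y_n)]=\mathbb E[\mathcal E_nu_{n_0}(Y_{n_0})]+O(d_nh\,\omega(ih)).$$
The main terms cancel, so this round contributes $O(\eta h\,\omega(ih))$. By monotonicity, $\sum_{i=1}^{s-1}h\,\omega(ih)\le\eta^2\sum_{n<N}\omega(n\eta^2)$. The last round contributes at most $C\eta^2\omega_1\sum d_n\le C\eta\omega_1$. ∎

**Proof of Theorem 3.1.** By Lemma C.4, the extended coefficients of (1) have derivatives bounded uniformly in $\alpha$, $K$ and $B_{\rm loc}$. For such an SDE, the derivatives of the solution in its initial point have bounded moments on $[0,T]$ (Kunita, 1990). Thus $\|\mathcal P_rg\|_j\le C_j\|g\|_j$ for $r\le T$.

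Apply Lemma C.6 with $\mathcal A'=\mathcal A$ and $\omega=\omega_1=C\|g\|_3$. Since $\eta^2\sum_{n<N}\varepsilon_n\le T\rho+C\eta$, bound (13) proves (2).

For (3), write
$$g(\bar\theta_N)-g(Y_N)=\nabla g(Y_N)\cdot X_N+O(\|g\|_2S_N)$$
and apply Lemma C.5 and (8). ∎

**Proof of Theorem 3.3.** We use the following classical estimate. On a closed connected manifold, consider a family of uniformly elliptic diffusion generators whose coefficients are bounded in every $C^j$. Each has a unique invariant law $\pi$. Uniformly over the family,
$$\|\mathcal P'_rf-\pi(f)\|_j\le C_je^{-cr}r^{-(j-i)/2}\|f\|_i\qquad(0\le i\le j,\ r>0). \tag{14}$$
This combines short-time parabolic smoothing (Friedman, 1964) with Doeblin's argument, which applies by the lower bound on the heat kernel (Aronson, 1967). Under Assumption 3.3, it covers $\mathcal A$ for all $\alpha$, and $\mathcal A+\gamma\mathcal B$ for small $h$.

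Subtract $\pi(g)$ from $g$. Lemma C.6 and (13), with $\omega(r)=Ce^{-cr}\|g\|_3$, bound the error by $C\|g\|_3(\rho+te^{-c/\rho})$. For $t\le e^{c/(2\rho)}$, the term $te^{-c/\rho}$ is $O(\rho^2)$. This proves the first claim.

Now let $g$ be $1$-Lipschitz. Subtract a constant and truncate it so that it is bounded, without further changing it on $\Gamma\cup\{\theta_{\rm null}\}$. Mollifying at scale $\rho$ changes $g$ by $O(\rho)$ and gives $\|g\|_1\le C$ and $\|g\|_3\le C\rho^{-2}$. After centering, (14) allows
$$\omega(r)=\frac{Ce^{-cr}}{r+\rho^2},\qquad \omega_1=C .$$
Then $\eta^2\sum_n\omega(n\eta^2)\le C\log(1/\rho)$. For $t\ge1$, splitting the sum at $n=N/2$ shows that the transient part of $\varepsilon_n$ contributes $O(\eta+\rho^{-2}e^{-c/\eta})=O(\eta)$. The error is thus $O(\rho\log(1/\rho))$, uniformly in $g$. Kantorovich duality finishes the proof. ∎

## Appendix D. Deriving the Corrected Slow SDE

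Constants may now depend on $K$. Let $U$ be a symmetric $C^2$ function of the $K$ workers with $U(y,\dots,y)=0$ for $y\in\Gamma$. By symmetry, its linear term at $(Y_n,\dots,Y_n)$ depends only on $\bar\theta_n-Y_n$. The proof of (13) therefore gives
$$|\mathbb EU(\Theta_n)|\le C\|U\|_2\,\varepsilon_n. \tag{15}$$

Let $\mathcal G$ be the generator on $\Gamma^K$ of $K$ independent diffusions, each with drift $\beta$ and covariance $A$.

**Lemma D.1.** For $f\in C^6$ and $y\in\Gamma$, we have $\mathcal G(R_\infty f)(y,\dots,y)=(1-\frac1K)\mathcal Bf(y)$.

*Proof.* Take points $y_1,\dots,y_K\in\Gamma$ near $y$, with mean $m$. Put
$$Y=\Phi(m),\qquad M=\frac1K\sum_k(y_k-Y)(y_k-Y)^\top,\qquad r=\max_k|y_k-Y|.$$
Expanding $\Phi(m)=Y$ at $Y$ gives $P(m-Y)=O(|m-Y|^2)$. Expanding $y_k=\Phi(y_k)$ and averaging gives
$$m-Y=P(m-Y)+\tfrac12\partial^2\Phi[M]+O(r^3).$$
Hence $P(m-Y)=O(r^4)$. For smooth $w=w\circ\Phi$ we have $\partial w=\partial w\,P$ on $\Gamma$. It follows that
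$$m-Y=\tfrac12\partial^2\Phi[M]+O(r^3),\qquad \langle w\rangle-w(Y)=\tfrac12\partial^2w[M]+O(r^3).$$

On $\Gamma$ we have $p_\infty=\beta$ and $q_\infty=A$. The chain rule for $f=f\circ\Phi$ then gives
$$R_\infty f=\nabla f(m)\cdot\langle\beta\rangle+\frac1{2K}\partial^2f(m)[\langle A\rangle]-\nabla f(Y)\cdot\beta(Y)-\frac1{2K}\partial^2f(Y)[A(Y)].$$
Up to $O(r^3)$, this equals
$$\tfrac12\nabla f\cdot\partial^2\beta[M]+\tfrac1{4K}\partial^2f\big[\partial^2A[M]\big]+\tfrac12\partial^2f\big[\partial^2\Phi[M],\beta\big]+\tfrac1{4K}\partial^3f\big[\partial^2\Phi[M],A\big].$$
At $(y,\dots,y)$, the matrix $M$ and its first derivatives vanish. Its quadratic part is the empirical covariance of the tangential displacements, so $\mathcal GM=(1-\frac1K)A$ there. Comparing with (4) proves the claim. ∎

**Lemma D.2.** If $\alpha\ge\alpha_0$, then for a round starting at step $n_0$,
$$\eta^2\sum_{n=n_0}^{n_0+H-1}\mathbb ER_{\tau_n}f(\Theta_n)=h\gamma\,\mathbb E\mathcal Bf(Y_{n_0})+O\Big(\|f\|_6\big(h\eta+h^3+\eta e^{-c\eta n_0}\big)\Big).$$

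*Proof.* Normalize $\|f\|_6=1$ and put $U=R_\infty f$, so that $\|U\|_4\le C$. Since $\alpha\ge1$, we have $\rho\le Ch$. An error $O(\eta\varepsilon_{n_0})$ is therefore admissible.

*Removing $\tau$.* The function $R_\tau f-U$ is symmetric, vanishes on the diagonal of $\Gamma^K$, and has $C^2$ norm $O(e^{-c\tau})$. By (15), replacing $R_{\tau_n}f$ by $U$ throughout the round costs $O(\eta\varepsilon_{n_0})$.

*Projecting the workers.* Let $U^\tau=U\circ\tilde\varphi_\tau-U\circ\tilde\varphi_\infty$, where the flows act on each worker. Its derivatives in $(\tau,\Theta)$ up to order two are $O(e^{-c\tau})$. By (5),
$$\partial_\tau U^\tau+\sum_k\partial_{\theta_k}U^\tau\,\nabla\mathcal L(\theta_k)=0\qquad\text{on }Q_2^K .$$
So a gradient step, combined with $\tau\mapsto\tau-\eta$, changes the expectation of $U^\tau$ by $O(\eta^2e^{-c\tau}+e^{-c/\eta})$. Summing over $j<H$ steps and applying (15),
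$$\mathbb EU^0(\Theta_{n_0+j})=\mathbb EU^{\eta j}(\Theta_{n_0})+O(\eta)=O(e^{-c\eta j}\varepsilon_{n_0}+\eta).$$
Since $U^0=U-U\circ\tilde\varphi_\infty$, we may replace each worker by its image under $\Phi$. The total cost is $O(\eta\varepsilon_{n_0}+h\eta)$.

*Passing to independent diffusions.* Given the starting point of the round, which lies in $Q_1$, the workers are independent runs of SGD. Apply Theorem 3.1, with $K=H=1$ and initial set $Q_1$, to one worker at a time. This replaces their projections after $j$ steps by the diffusions generated by $\mathcal G$ at time $j\eta^2$, with error $O(\eta)$.

By Dynkin's formula, used twice, and Lemma D.1, the resulting conditional expectation of $U$ is
$$j\eta^2\Big(1-\frac1K\Big)\mathcal Bf(Y_{n_0})+O(h^2).$$
Finally, $\eta^2\sum_{j<H}j\eta^2=h(h-\eta^2)/2$. ∎

**Proof of Theorem 4.1.** Apply Lemma C.6, with $\mathcal A'=\mathcal A$ for (a), and with $\mathcal A'=\mathcal A+\gamma\mathcal B$ and centered $g$ for (b). Normalize $\|g\|_6=1$. Then $\|\mathcal P'_rg\|_6$ is at most $C$ in (a), and at most $Ce^{-cr}$ in (b) by (14). The remainder in Lemma C.6 is $O(\eta+\rho^2)=O(\eta+h^2)$.

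If $\alpha<\alpha_0$, then $\rho$ and $\gamma$ are $O(\eta)$, and both claims follow from (13).

Let $\alpha\ge\alpha_0$. In each round, replace $u_{n+1}$ by $u_{n_0}$ inside the residual. The backward equation bounds $\|u_{n+1}-u_{n_0}\|_3$ by $Ch$ times the largest $C^5$ norm of $\mathcal P'_rg$ during that round. By (13), the total cost is $O(h\rho)$. Summing Lemma D.2 over the rounds then gives
$$\eta^2\sum_{n<N}\mathbb ER_{\tau_n}u_{n+1}(\Theta_n)=\gamma h\sum_{i<s}\mathbb E\mathcal Bu_{iH}(Y_{iH})+O(\eta+h^2). \tag{16}$$
In (b), the weights $e^{-cr}$ make this bound independent of $t$.

For (a), Theorem 3.1 replaces $Y_{iH}$ by $\zeta(ih)$ in (16), at total cost $O(\gamma\rho)$. The function $r\mapsto\mathbb E\mathcal B\mathcal P_{t-r}g(\zeta(r))$ is Lipschitz, so passing to the integral costs $O(\gamma h)$.

For (b), Lemma C.6 also contains the term $-\gamma\eta^2\sum_n\mathbb E\mathcal Bu_{n+1}(Y_n)$. Freezing $u$ and $Y$ at the start of each round, as in the proof of that lemma, changes it by $O(\gamma h)$. It then cancels the main term of (16). ∎

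## Appendix E. Proof of Theorem 3.2

**The problem.** Let $\Gamma\subset\mathbb R^2$ be a smooth simple closed curve containing $[-3,3]\times\{0\}$. Let $\mathcal L$ be smooth, equal to $D^2$ near $\Gamma$, and constant outside a compact set. Choose a smooth $\sigma\ge0$ supported in $[-1,1]$ such that $v=\sigma^2$ equals $1+x^2$ near $0$.

Let $\xi=2$ with probability $1/5$, and $\xi=-1/2$ otherwise. Its first three moments are $0$, $1$ and $3/2$. Put
$$\ell((x,y);\xi)=\mathcal L(x,y)-\xi\int_0^x\sigma .$$
Then $\Sigma^{1/2}=\operatorname{diag}(\sigma(x),0)$, and Assumptions 3.1 and 3.2 hold. Start at the origin, and take $g=x^2/2+x^3/6$ on the segment.

Let $T$ be small, and note that $\eta\le\sqrt h\le\sqrt T$. The constants below do not depend on $T$. The workers stay on $[-2,2]\times\{0\}$, where their updates are $x\leftarrow x+\eta\sigma(x)\xi$. There the Slow SDE is $d\zeta=K^{-1/2}\sigma(\zeta)\,dW_t$.

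**One step.** Let $t=sh\in[T/2,T]$ and $u_n=\mathcal P_{t-n\eta^2}g$. Let $\bar x_n$ and $M_n$ be the empirical mean and variance of the workers. The increment of $\bar x_n$ is $O(\eta)$, and its first three conditional moments are
$$0,\qquad \frac{\eta^2\langle v\rangle}{K},\qquad \frac{3\eta^3\langle\sigma^3\rangle}{2K^2}.$$
Also, $u_n=u_{n+1}+\frac{\eta^2}{2K}vu_{n+1}''+O(\eta^4)$. Hence
$$\mathbb E_nu_{n+1}(\bar x_{n+1})-u_n(\bar x_n)=\frac{\eta^2}{2K}u_{n+1}''(\bar x_n)\big(\langle v\rangle-v(\bar x_n)\big)+\frac{\eta^3}{4K^2}u_{n+1}'''(\bar x_n)\langle\sigma^3\rangle+O(\eta^4). \tag{17}$$

We use three estimates.

- Azuma's inequality gives $\|\bar x_n\|_{L^4}\le C\sqrt T$ and $\|x_{k,n}-\bar x_n\|_{L^4}\le C\sqrt h$.
- By the backward equation, $u_n''(x)$ and $u_n'''(x)$ both equal $1+O(T+|x|)$.
- Since $v''(0)=2$, we have $\langle v\rangle-v(\bar x_n)=(1+O(|\bar x_n|))M_n+O(\langle|x-\bar x_n|^3\rangle)$.

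The expectation of (17) is therefore
$$\frac{\eta^2}{2K}\mathbb EM_n+\frac{\eta^3}{4K^2}+O\big(\eta^2(\eta+h)\sqrt T\big).$$

**Summation.** Given the start of a round, the workers are independent and identically distributed martingales. At local step $j$, this gives $\mathbb EM_n=(1-\frac1K)j\eta^2(1+O(\sqrt T))$. Summing over all steps,
$$\mathbb Eg(\Phi(\bar\theta^{(s)}))-\mathbb Eg(\zeta(t))=t\left[\frac{(K-1)(H-1)\eta^2+\eta}{4K^2}+O\big((\eta+h)\sqrt T\big)\right].$$
For $K\ge2$ and $\eta\le1/2$, the numerator is at least $(\eta+h)/2$. Fixing $T$ small enough proves the theorem. ∎

**Remark E.1.** Replacing $\xi$ by $-\xi$ leaves $\mathcal L$ and $\Sigma$ unchanged but reverses the sign of the term $\eta/(4K^2)$. So for $H\le1/\eta$, no model that depends on the problem only through $\mathcal L$ and $\Sigma$ can have weak error $o(\eta)$ on both problems.
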